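# Block-proximal convergence rates from a commutator identity

Claude

*Autonomous unpublished manuscript*

We give a short proof of Valkonen's convergence rates for block-proximal primal–dual methods with blockwise acceleration. These are the mixed rate $O(1/N^2)+O(1/N)$ when some primal blocks are strongly convex, $O(1/N^2)$ when all are, and $O(1/N)$ without acceleration. One argument covers the deterministic, singly stochastic, and doubly stochastic methods, and bounds the iterates together with the ergodic gap. It rests on writing the preconditioner as a diagonal operator plus a commutator. The original initialisation condition is not needed. We also obtain the rate of the iterates under the random test rule, which the original paper left open.

## 1. Introduction

Consider the problem $\min_x G(x)+F(Kx)$ in the block-separable saddle-point form

$$\min_{x\in X}\max_{y\in Y}\ \sum_{j=1}^m G_j(x_j)+\langle Kx,y\rangle-\sum_{\ell=1}^n F_\ell^*(y_\ell). \tag{P}$$

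Here $X$ and $Y$ are Hilbert spaces split into orthogonal blocks, $K$ is bounded and linear, and all $G_j$ and $F^*_\ell$ are convex, proper, and lower semicontinuous.

The method of Chambolle and Pock [3] solves (P) at the rate $O(1/N)$, or $O(1/N^2)$ if $G$ is strongly convex. Valkonen and Pock [4] obtained mixed rates from strong convexity on a subspace. Valkonen [1] then gave each block its own step length and allowed random updates on both the primal and the dual side. His main result consists of the rates in [1, Propositions 4.1–4.4], which rest on the estimate [1, Proposition 3.1].

The proof in [1] starts from three abstract theorems, one for the iterates and one for each of two ergodic gaps. It then verifies several layers of conditions on their penalty terms. The journal version [2] quotes the abstract part from [5], and still has to control the penalties. Later analyses address other settings. The non-convex extension [6] proves rates when only one side is randomised. Chambolle, Ehrhardt, Richtárik, and Schönlieb [7] also randomise one side, and accelerate when a whole side is strongly convex. Xiao and Liu [8] study a different doubly stochastic method, with constant steps. We know of no other proof of the full result of [1, 2].

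Our proof has three ingredients.

1. The off-diagonal part of the preconditioner is a commutator $[J,A]$ with a skew-adjoint $J$. The step length rule makes two consecutive weights $A$ add up, in conditional expectation, to a multiple of the identity. Since $[J,I]=0$, all primal–dual cross terms cancel at once.
2. The gap is a sum of non-negative convex functions of single blocks. Each block can therefore be averaged separately, with no matching of primal and dual weights.
3. One elementary inequality, used twice, spreads the strong convexity gained at the random update times over all iterations.

The first two give the general estimate of Section 2. Section 3 applies it to the methods and adds the third. The rates in Section 4 then follow from a scalar recursion. The main proof uses only the basic properties of proximal maps and the inequalities of Young and Jensen.

The algorithms, their parameter rules, and the positivity argument of Lemma 3.1 are Valkonen's [1]. The proximal point viewpoint is due to He and Yuan [9], and testing to [4, 5]. The skew-adjoint formulation is standard [10, 11]. The splitting of the gap into blockwise Bregman distances appears in [7].

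## 2. A general estimate

### 2.1. Background

We write $u=(x,y)$. The index $j$ always denotes a primal block, $\ell$ a dual block, and $k$ a block of either kind. Let $h_j:=G_j$ and $h_\ell:=F^*_\ell$. Let $\gamma_j\ge0$ be a factor of strong convexity of $G_j$, and set $\gamma_\ell:=0$. The operator

$$J(x,y):=(K^*y,-Kx)$$

is skew-adjoint. We fix a saddle point $\hat u$, so that $-(J\hat u)_k\in\partial h_k(\hat u_k)$ for every $k$.

For self-adjoint $T$, possibly indefinite, we write $\|u\|_T^2:=\langle Tu,u\rangle$. An operator is *diagonal* if it multiplies each block by a scalar. For diagonal $A$, the commutator $[J,A]:=JA-AJ$ is self-adjoint, and

$$\|u\|^2_{[J,A]}=-2\langle AJu,u\rangle. \tag{2.1}$$

The duality gap is

$$\mathcal G(u):=\bigl(G(x)+\langle Kx,\hat y\rangle-F^*(\hat y)\bigr)-\bigl(G(\hat x)+\langle K\hat x,y\rangle-F^*(y)\bigr).$$

It splits as $\mathcal G(u)=\sum_k\mathcal G_k(u_k)$, with the convex summands

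$$\mathcal G_k(u_k):=h_k(u_k)-h_k(\hat u_k)+\langle (J\hat u)_k,u_k-\hat u_k\rangle\ \ge\ \frac{\gamma_k}{2}\|u_k-\hat u_k\|^2 .$$

Throughout, we fix $\theta\in[0,1]$ and numbers $0\le\tilde\gamma_k\le(1-\theta/2)\gamma_k$. For $\xi_k\in\partial h_k(u_k)$, strong convexity and the last display give

$$\langle \xi_k+(J\hat u)_k,u_k-\hat u_k\rangle\ \ge\ \mathcal G_k(u_k)+\frac{\gamma_k}{2}\|u_k-\hat u_k\|^2\ \ge\ \theta\mathcal G_k(u_k)+\tilde\gamma_k\|u_k-\hat u_k\|^2. \tag{2.2}$$

The two cases distinguished in [1] are $\theta=0$, with no gap estimate, and $\theta=1$.

### 2.2. The abstract proximal point iteration

Let $\mathcal O_{-1}\subset\mathcal O_0\subset\cdots$ be $\sigma$-algebras, the first one trivial, and let $u^0$ be deterministic. Iteration $i$ uses three diagonal operators:

- the *test* $Z_i$, with entries $z_{k,i}>0$, written $\phi_{j,i}$ on primal blocks and $\psi_{\ell,i}$ on dual blocks;
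- the *weights* $\mathring A_i$ and $A_i^\perp$, with entries $\mathring a_{k,i}\ge0$ and $a^\perp_{k,i}\ge0$.

These operators and $u^{i+1}$ are $\mathcal O_i$-measurable, and bounded for each fixed $i$. Put $A_i:=\mathring A_i+A_i^\perp$, with entries $a_{k,i}$, and put $e^i:=u^i-\hat u$. We study iterates satisfying

$$A_i(\xi^{i+1}+Ju^{i+1})+M_i(u^{i+1}-u^i)=0,\qquad M_i:=Z_i+[J,\mathring A_i], \tag{PP}$$

where $\xi_k^{i+1}\in\partial h_k(u_k^{i+1})$ whenever $a_{k,i}>0$. Terms multiplied by $a_{k,i}=0$ are read as zero.

We need two conditions. For some $\delta\in(0,1)$, some $\mathcal O_{i-1}$-measurable scalars $\eta_i>0$, and all $i\ge0$,

$$A_i^\perp+\mathbb E[\mathring A_{i+1}\mid\mathcal O_i]=\eta_{i+1}I, \tag{C-step}$$

$$\|u\|^2_{M_i}\ge\delta\sum_j\phi_{j,i}\|x_j\|^2\quad\text{for all }u. \tag{C-pos}$$

### 2.3. An estimate on the iterates and the ergodic gap

Given $N$, choose for each block a set $I_k\subset\{0,\dots,N-1\}$ with $\zeta_{k,N}:=\sum_{i\in I_k}\mathbb E[a_{k,i}]>0$. Define the ergodic average and its weight by

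$$(\tilde u_N)_k:=\zeta_{k,N}^{-1}\sum_{i\in I_k}\mathbb E[a_{k,i}u_k^{i+1}],\qquad \zeta_N:=\min_k\zeta_{k,N}.$$

**Theorem 2.1.** *Under* (PP), (C-step), *and* (C-pos),

$$\delta\sum_j\mathbb E\bigl[\phi_{j,N}\|e_j^N\|^2\bigr]+2\theta\zeta_N\mathcal G(\tilde u_N)\le\mathbb E\|e^0\|^2_{M_0}+\sum_jD^x_{j,N}+\sum_\ell D^y_{\ell,N}, \tag{2.3}$$

*where*

$$\begin{aligned}
D^x_{j,N}&:=\sum_{i=0}^{N-1}\mathbb E\Bigl[(\phi_{j,i+1}-\phi_{j,i}-2\tilde\gamma_ja_{j,i})\|e_j^{i+1}\|^2-\delta\phi_{j,i}\|x_j^{i+1}-x_j^i\|^2\Bigr],\\
D^y_{\ell,N}&:=\sum_{i=0}^{N-1}\mathbb E\bigl[(\psi_{\ell,i+1}-\psi_{\ell,i})\|e_\ell^{i+1}\|^2\bigr].
\end{aligned}$$

*Proof.* Take the inner product of (PP) with $2e^{i+1}$, and write $Ju^{i+1}=J\hat u+Je^{i+1}$. We use (2.1), (2.2), and

$$2\langle M_i(u^{i+1}-u^i),e^{i+1}\rangle=\|e^{i+1}\|^2_{M_i}+\|u^{i+1}-u^i\|^2_{M_i}-\|e^i\|^2_{M_i}$$

to obtain

$$\|e^{i+1}\|^2_{M_i-[J,A_i]}+\|u^{i+1}-u^i\|^2_{M_i}+2\sum_ka_{k,i}\bigl(\theta\mathcal G_k(u_k^{i+1})+\tilde\gamma_k\|e_k^{i+1}\|^2\bigr)\le\|e^i\|^2_{M_i}. \tag{2.4}$$

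Since $[J,I]=0$, condition (C-step) gives

$$M_i-[J,A_i]=Z_i+[J,\eta_{i+1}I-A_i^\perp]=\mathbb E\bigl[M_{i+1}-(Z_{i+1}-Z_i)\mid\mathcal O_i\bigr].$$

As $e^{i+1}$ is $\mathcal O_i$-measurable, the first term of (2.4) has expectation

$$\mathbb E\|e^{i+1}\|^2_{M_{i+1}}-\mathbb E\|e^{i+1}\|^2_{Z_{i+1}-Z_i}.$$

The expectations of (2.4) therefore telescope over $i=0,\dots,N-1$. In the sum, we bound $\|e^N\|^2_{M_N}$ and $\|u^{i+1}-u^i\|^2_{M_i}$ from below by (C-pos). Finally, $\mathcal G_k\ge0$ and Jensen's inequality give

$$\sum_{i=0}^{N-1}\mathbb E[a_{k,i}\mathcal G_k(u_k^{i+1})]\ge\sum_{i\in I_k}\mathbb E[a_{k,i}\mathcal G_k(u_k^{i+1})]\ge\zeta_N\,\mathcal G_k\bigl((\tilde u_N)_k\bigr).$$

Summing this over $k$ completes the proof. □

## 3. The block-proximal methods

### 3.1. Structure of an iteration

Let $K_{\ell,j}$ be the blocks of $K$. Call $j$ and $\ell$ *neighbours* if $K_{\ell,j}\ne0$. On iteration $i$, an $\mathcal O_i$-measurable draw declares each block *leading*, *trailing*, or *idle*, subject to

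$$\text{every neighbour of a leading block trails, and no two neighbours both trail.} \tag{C-nest}$$

The weight $\mathring a_{k,i}$ vanishes unless $k$ leads, and $a^\perp_{k,i}$ vanishes unless $k$ trails. With the step length $\tau:=a_{k,i}/z_{k,i}$, the method sets

$$u_k^{i+1}:=\begin{cases}
\operatorname{prox}_{\tau h_k}\bigl(u_k^i-\tau(Ju^i)_k\bigr),&k\text{ leads},\\[2pt]
\operatorname{prox}_{\tau h_k}\bigl(u_k^i-\tau(Ju^{i+1})_k-z_{k,i}^{-1}\bigl(J\mathring A_i(u^{i+1}-u^i)\bigr)_k\bigr),&k\text{ trails},\\[2pt]
u_k^i,&k\text{ is idle}.
\end{cases} \tag{3.1}$$

For $\tau=0$ the proximal map is the identity. The iteration is explicit, because a trailing block needs new values only from its neighbours, none of which trails.

Write $\Delta:=u^{i+1}-u^i$. Row $k$ of (PP) reads

$$a_{k,i}\bigl(\xi_k^{i+1}+(Ju^{i+1})_k\bigr)-\mathring a_{k,i}(J\Delta)_k+(J\mathring A_i\Delta)_k+z_{k,i}\Delta_k=0.$$

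If $k$ does not trail, it has no leading neighbour, so $(J\mathring A_i\Delta)_k=0$. In each of the three cases, the row is thus the optimality condition of (3.1). Hence (PP) holds.

Suppose that the tests lie between positive constants and that the weights are bounded, all bounds possibly depending on $i$. Proximal maps are non-expansive, and $\hat u$ is a fixed point of (3.1). Hence, for deterministic constants $B_i$,

$$\|e^{i+1}\|\le B_i\|e^i\|. \tag{3.2}$$

In particular, each iterate is bounded, as Section 2.2 requires.

### 3.2. Step lengths satisfying (C-step)

Assume that $\mathring\pi_k:=\mathbb P[k\text{ leads on iteration }i\mid\mathcal O_{i-1}]$ is a constant, positive for every primal block. Starting from $a^\perp_{k,-1}:=0$, take

$$\mathring a_{k,i}:=\frac{\eta_i-a^\perp_{k,i-1}}{\mathring\pi_k}\ \text{ if $k$ leads},\qquad a^\perp_{k,i}\in[0,\eta_{i+1}]\ \text{ if $k$ trails}. \tag{R-a}$$

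A block with $\mathring\pi_k=0$ must always trail, with $a^\perp_{k,i}=\eta_{i+1}$. Then (C-step) holds, and $0\le\mathring a_{k,i}\le\eta_i/\mathring\pi_k$ for leading blocks.

**Example 3.1 (Doubly stochastic updates).** Algorithm 1 of [1], in the form [1, (3.25)], is (3.1) with (R-a). The leading blocks are those in its sets $\mathring S(i)$ and $\mathring V(i+1)$, and the other updated blocks trail. Its nesting condition implies (C-nest), and its condition (C-$\eta$) gives $a^\perp_{k,i}\le\eta_i\le\eta_{i+1}$.

For this method we use the *plain average*, $I_k=\{0,\dots,N-1\}$. It equals the average [1, (2.15)] whenever the weights of the latter sum to one.

**Example 3.2 (Full dual updates).** In Algorithm 2 of [1], all dual blocks trail and no primal block does. Then (3.1) over-relaxes each updated $x_j$ by the factor $\eta_i/(\mathring\pi_j\eta_{i+1})$.

For this method we also allow the *shifted average*, $I_j=\{1,\dots,N-1\}$ and $I_\ell=\{0,\dots,N-2\}$. This is [1, (2.19)].

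For both averages, summing the expectation of (C-step) over $i=0,\dots,N-2$ shows that

$$\zeta_N\ge\sum_{i=1}^{N-1}\mathbb E[\eta_i]. \tag{3.3}$$

### 3.3. The positivity condition (C-pos)

As in [1], the size of $K$ is measured by monotone functions $\kappa_\ell:[0,\infty)^m\to[0,\infty)$. They satisfy $\kappa_\ell(t)\le\overline\kappa\sum_jt_j$ for some $\overline\kappa>0$, and

$$\sum_j\Bigl\|\sum_\ell t_{\ell,j}^{1/2}K_{\ell,j}^*y_\ell\Bigr\|^2\le\sum_\ell\kappa_\ell(t_{\ell,1},\dots,t_{\ell,m})\|y_\ell\|^2\qquad(t_{\ell,j}\ge0,\ y\in Y). \tag{C-$\kappa$}$$

Put $\lambda_{\ell,j,i}:=|\mathring a_{j,i}-\mathring a_{\ell,i}|$ for neighbours, and $\lambda_{\ell,j,i}:=0$ otherwise.

**Lemma 3.1.** *Condition* (C-pos) *holds on iteration $i$ if, for some $s>0$ and every $\ell$,*

$$s^2\kappa_\ell\bigl(\dots,s^{-2}\lambda^2_{\ell,j,i}\phi_{j,i}^{-1},\dots\bigr)\le(1-\delta)\psi_{\ell,i}.$$

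*Proof.* We drop the index $i$. By (2.1),

$$\|u\|^2_M=\|u\|_Z^2-2\sum_j\Bigl\langle x_j,\sum_\ell(\mathring a_j-\mathring a_\ell)K^*_{\ell,j}y_\ell\Bigr\rangle.$$

For fixed $j$, the differences $\mathring a_j-\mathring a_\ell$ over its neighbours have a common sign. Indeed, if $j$ leads then no neighbour does, and otherwise $\mathring a_j=0$. Young's inequality therefore bounds the subtracted term by

$$(1-\delta)\sum_j\phi_j\|x_j\|^2+\frac1{1-\delta}\sum_j\phi_j^{-1}\Bigl\|\sum_\ell\lambda_{\ell,j}K^*_{\ell,j}y_\ell\Bigr\|^2.$$

By (C-$\kappa$) and the hypothesis, the second summand is at most $\sum_\ell\psi_\ell\|y_\ell\|^2$. □

**Remark 3.1.** We have now recovered [1, Proposition 3.1], which permits general tests and varying probabilities. Its hypotheses contain (C-step) and the condition of Lemma 3.1 with $s=1$, so (2.3) applies. To compare the penalties, let $t:=\mathbb E[\phi_{j,i+1}-\phi_{j,i}-2\tilde\gamma_ja_{j,i}\mid\mathcal O_i]$. For any $\alpha>0$,

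$$t\|e_j^{i+1}\|^2\le(t+\alpha|t|)\|x_j^{i+1}-x_j^i\|^2+(t+\alpha^{-1}|t|)\|e_j^i\|^2.$$

Thus the $i$th term of $D^x_{j,N}$ is at most the primal penalty [1, (3.7)]. If $\|e_\ell^{i+1}\|^2\le C_y$ and the dual tests increase in conditional expectation, then $D^y_{\ell,N}\le C_y\mathbb E[\psi_{\ell,N}-\psi_{\ell,0}]$. If they are constant in conditional expectation, then $D^y_{\ell,N}=0$. The left-hand side used in [1] follows from

$$(\mathbb E\|e_j^N\|)^2\le\mathbb E[\phi_{j,N}^{-1}]\;\mathbb E[\phi_{j,N}\|e_j^N\|^2]. \tag{3.4}$$

### 3.4. Strong convexity under random updates

In $D^x_{j,N}$, strong convexity comes with the random weight $a_{j,i}$, which may be zero. The next lemma replaces this weight by $\eta_i$, at the price of a smaller factor $\bar\gamma_j$.

**Lemma 3.2.** *Assume* (R-a). *Let either $\bar\gamma_j=0$ and $L_j:=0$, or $0<\bar\gamma_j<\tilde\gamma_j$ and $L_j:=2\tilde\gamma_j\bar\gamma_j/(\tilde\gamma_j-\bar\gamma_j)$. Then*

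$$\sum_{i=0}^{N-1}\mathbb E\bigl[(\bar\gamma_j\eta_i-\tilde\gamma_ja_{j,i})\|e_j^{i+1}\|^2\bigr]\le L_j(1+\mathring\pi_j^{-1})\sum_{i=0}^{N-1}\mathbb E\bigl[\eta_i\|x_j^{i+1}-x_j^i\|^2\bigr].$$

*Proof.* The case $\bar\gamma_j=0$ is trivial. Otherwise put $r_i:=\|e_j^i\|^2$ and $d_i:=\|x_j^{i+1}-x_j^i\|^2$, and drop the index $j$. The harmonic mean $\gamma'$ of $\bar\gamma$ and $\tilde\gamma$ satisfies $1/\bar\gamma=1/\gamma'+1/L$ and $1/\gamma'=1/\tilde\gamma+1/L$. The inequality $\|v+w\|^2/(s+t)\le\|v\|^2/s+\|w\|^2/t$ thus gives

$$\bar\gamma r_{i+1}\le\gamma'r_i+Ld_i\qquad\text{and}\qquad\gamma'r_i\le\tilde\gamma r_{i+1}+Ld_i.$$

By (R-a), $\eta_i=a^\perp_{i-1}+\mathbb E[\mathring a_i\mid\mathcal O_{i-1}]$ for all $i\ge0$. Since $r_i$ is $\mathcal O_{i-1}$-measurable and $\gamma'\le\tilde\gamma$,

$$\begin{aligned}
\mathbb E[\bar\gamma\eta_ir_{i+1}]&\le\mathbb E\bigl[\gamma'(a^\perp_{i-1}+\mathring a_i)r_i+L\eta_id_i\bigr]\\
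&\le\mathbb E\bigl[\tilde\gamma(a^\perp_{i-1}r_i+\mathring a_ir_{i+1})+L(\eta_i+\mathring a_i)d_i\bigr].
\end{aligned}$$

Sum over $i<N$, using $a^\perp_{-1}=0$, $a^\perp_{N-1}\ge0$, and $\mathring a_i\le\eta_i/\mathring\pi$. □

## 4. Tests and convergence rates

### 4.1. Rules and assumptions

As is implicit in the constants of [1, Section 4], every primal block is assumed to have a neighbour. For neighbours $j$ and $\ell$, let $\mu_{\ell,j,i}:=1/\mathring\pi_k$ if a block $k\in\{j,\ell\}$ leads on iteration $i$. In all other cases let $\mu_{\ell,j,i}:=0$.

Pick $p\in[1/2,1]$, constants $\phi_{j,0},\psi_\ell>0$ and $\rho_j\ge0$, and factors $\bar\gamma_j$ as in Lemma 3.2. The rules are

$$\phi_{j,i+1}:=\phi_{j,i}+2(\bar\gamma_j\eta_i+\rho_j), \tag{R-$\phi$}$$

$$\eta_i^{1/p}:=\min_\ell\frac{(1-\delta)\psi_\ell}{\mathbb W_i\bigl[\kappa_\ell(\dots,\mu^2_{\ell,j,i}\phi_{j,i}^{-1},\dots)\bigr]},\qquad\psi_{\ell,i}:=\psi_\ell\,\eta_i^{2-1/p}. \tag{R-$\eta$}$$

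Here $\mathbb W_i$ is the maximum over the draws that have positive probability given $\mathcal O_{i-1}$. The values $p=1/2$ and $p=1$ give the bounded and increasing dual tests of [1, Sections 4.5 and 4.6], where our $\psi_{\ell,i}$ is called $\psi_{\ell,i+1}$. To our recollection, merging the two through an exponent is a device of [2].

The boundedness assumptions are those of [1].

- **(C-x)** For each $j$, either $\rho_j=0$, or $\|x_j^i-\hat x_j\|^2\le C_x$ for all $i\ge1$.
- **(C-y)** Either $p=1/2$, or the following all hold: $\|y_\ell^i-\hat y_\ell\|^2\le C_y$ for all $\ell$ and $i\ge1$, the sequence $\eta_i$ is non-decreasing, and $\bar\gamma_{j^*}=0$ for some $j^*$.

For independent, identically distributed draws, $\eta_i$ is automatically non-decreasing, because $\phi_{j,i}$ is non-decreasing and $\kappa_\ell$ is monotone.

**Lemma 4.1.** *Under* (R-a) *and* (R-$\eta$), *condition* (C-pos) *holds. Moreover, with $\underline\phi_i:=\min_j\phi_{j,i}$, there are constants $\underline c,\overline c>0$ such that*

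$$\underline c\,\underline\phi_i\le\eta_i^{1/p}\le\overline c\,\underline\phi_i. \tag{4.1}$$

*Proof.* By (R-a), $\lambda_{\ell,j,i}\le\eta_i\mu_{\ell,j,i}$. Hence Lemma 3.1 applies with $s=\eta_i$.

The lower bound in (4.1) follows from $\kappa_\ell(t)\le\overline\kappa\sum_jt_j$, as the $\mu_{\ell,j,i}$ are uniformly bounded.

For the upper bound, apply (C-$\kappa$) with a single non-zero $t_{\ell,j}$. Together with monotonicity, this shows $\kappa_\ell(t)\ge\|K_{\ell,j}\|^2t_j$. Now take $j$ with $\phi_{j,i}=\underline\phi_i$, and a neighbour $\ell$. With positive conditional probability $j$ leads, and then $\mu_{\ell,j,i}\ge1$. The $\ell$th denominator in (R-$\eta$) is thus at least $\|K_{\ell,j}\|^2/\underline\phi_i$. □

By induction, $\phi_{j,i}$, $\eta_i$, and $\psi_{\ell,i}$ are $\mathcal O_{i-1}$-measurable and lie between positive constants depending on $i$. So (3.2) is available.

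### 4.2. Partial, full, and no strong convexity

We measure the error by

$$\mathcal E_N:=\delta\sum_j\bar\gamma_j\,\mathbb E\bigl[\|x_j^N-\hat x_j\|^2\bigr]+\theta\,\mathcal G(\tilde u_N),$$

where $\tilde u_N$ is the plain average or, for full dual updates, either average. We also put $R_N:=\sum_\ell\mathbb E[\psi_{\ell,N}-\psi_{\ell,0}]$.

**Theorem 4.1.** *Run* (3.1) *with the rules* (R-a), (R-$\phi$), *and* (R-$\eta$), *and assume* (C-nest), (C-x), *and* (C-y). *Then the following hold for some $C_0\le C\|u^0-\hat u\|^2$, where $c,C>0$ depend only on $K$ and the parameters chosen above.*

*(i) If $\rho_j+\bar\gamma_j>0$ for all $j$, then*

$$\mathcal E_N\le\frac{C_0+2C_xN\sum_j\rho_j+C_yR_N}{c\,N^{p+1}}\qquad(N\ge2). \tag{4.2}$$

*Here $R_N=0$ if $p=1/2$. Otherwise $R_N\le\bigl(\overline c\,(\phi_{j^*,0}+2\rho_{j^*}N)\bigr)^{2p-1}\sum_\ell\psi_\ell$.*

*(ii) If $p=1/2$ and $\rho_j=0<\bar\gamma_j$ for all $j$, then $\mathcal E_N\le C_0/(cN^2)$ for $N\ge2$.*

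*(iii) If $p=1/2$, $\rho_j=\bar\gamma_j=0$ for all $j$, and $\eta_i\equiv\eta_0$, then the plain average satisfies*

$$\mathcal G(\tilde u_N)\le\frac{\mathbb E\|e^0\|^2_{M_0}}{2\eta_0N}\qquad(N\ge1).$$

*For the shifted average and $N\ge2$, the same holds with $N-1$ in the denominator.*

*Proof.* We treat (i) and (ii) together.

*Growth of the tests.* By (4.1), $\eta_i\ge(\underline c\,\underline\phi_0)^p$. Each $\phi_{j,i}$ therefore gains at least a fixed positive amount per iteration. By (4.1) again, $\eta_i$ is at least a constant times $(i+1)^p$. With $q:=p+1$, we get surely

$$2\sum_{i=1}^{N-1}\eta_i\ge cN^q\qquad(N\ge2).$$

In case (ii) this holds even with $q:=2$. Indeed, (4.1) gives $\underline\phi_{i+1}\ge\underline\phi_i+3b\,\underline\phi_i^{1/2}$ for some $0<b\le\underline\phi_0^{1/2}$. Induction yields $\underline\phi_i\ge b^2(i+1)^2$, so $\eta_i$ grows at least linearly. In both cases, (R-$\phi$) and (3.3) now give

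$$\phi_{j,N}\ge\bar\gamma_jcN^q\qquad\text{and}\qquad2\zeta_N\ge cN^q. \tag{4.3}$$

If $\bar\gamma_j>0$, it follows that $\eta_i/\phi_{j,i}\to0$ uniformly over the draws. For $p=1/2$, this is because $\eta_i\le(\overline c\,\phi_{j,i})^{1/2}$. Otherwise it is because $\eta_i\le(\overline c\,\phi_{j^*,i})^p$ and $\phi_{j^*,i}=\phi_{j^*,0}+2\rho_{j^*}i$. The latter bound also gives the stated estimate on $R_N$.

*The penalties.* By (C-y), $\sum_\ell D^y_{\ell,N}\le C_yR_N$. By (R-$\phi$), (C-x), and Lemma 3.2,

$$D^x_{j,N}\le2C_xN\rho_j+\sum_{i=0}^{N-1}\mathbb E\bigl[w_{j,i}\|x_j^{i+1}-x_j^i\|^2\bigr],$$

where

$$w_{j,i}:=\max\bigl\{0,\ 2L_j(1+\mathring\pi_j^{-1})\eta_i-\delta\phi_{j,i}\bigr\}.$$

For each $j$, either $L_j=0$ or $\eta_i/\phi_{j,i}\to0$ uniformly. Hence all $w_{j,i}$ vanish from some deterministic index $i_0$ on. By (3.2),

$$C_0:=\mathbb E\|e^0\|^2_{M_0}+\sum_{i<i_0}\sum_j\mathbb E\bigl[w_{j,i}\|x_j^{i+1}-x_j^i\|^2\bigr]\le C\|u^0-\hat u\|^2.$$

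Theorem 2.1 now reads

$$\delta\sum_j\mathbb E\bigl[\phi_{j,N}\|e_j^N\|^2\bigr]+2\theta\zeta_N\mathcal G(\tilde u_N)\le C_0+2C_xN\sum_j\rho_j+C_yR_N. \tag{4.4}$$

Inserting (4.3) proves (i) and (ii).

In case (iii) the tests are constant. Theorem 2.1 with $\theta=1$ and $\tilde\gamma_j=0$ gives $2\zeta_N\mathcal G(\tilde u_N)\le\mathbb E\|e^0\|^2_{M_0}$, and (3.3) gives $\zeta_N\ge(N-1)\eta_0$. The plain average also contains the weight $\mathbb E[\mathring a_{k,0}+a^\perp_{k,N-1}]\ge\eta_0$, which (3.3) did not count. □

**Remark 4.1 (Comparison of the statements).** Part (i) gives [1, Proposition 4.1] for $p=1/2$. For $p=1$ it gives the mixed rate $O(1/N^2)+O(1/N)$ of [1, Proposition 4.2]. Part (iii) is [1, Proposition 4.3]. Part (ii) is [1, Proposition 4.4], with the rule (R-$\phi$) from which it is derived there. The named rate constants of [1] are bounds on $\phi_{j,N}$, $\zeta_N$, and $R_N$, which appear unestimated in (4.4).

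The theorem is somewhat stronger than these propositions:

- It bounds $\mathbb E[\|e_j^N\|^2]$ instead of $(\mathbb E\|e_j^N\|)^2$.
- The penalty factors $18$ and $9$ become $2$ and $1$.
- Neither the initialisation condition (C-$\phi$det) nor the condition (C-$\eta^\perp$) of [1] is used.
- The method depends on neither $\theta$ nor $\tilde\gamma_j$. A gap estimate with some $\theta>0$ therefore holds as soon as each non-zero $\bar\gamma_j$ is below $\gamma_j$, rather than below $\gamma_j/2$.

**Remark 4.2 (The constant $C_0$).** We have $C_0=\mathbb E\|e^0\|^2_{M_0}$ if all $w_{j,i}$ vanish. We may also take this value if every primal block always leads, since then $a_{j,i}=\eta_i$ and Lemma 3.2 holds with $L_j=0$.

The statements in [1] assert only that $C_0$ exists, but the proof there identifies it with the initial energy. In general a larger constant is needed, even under the initialisation condition. Take $X=Y=\mathbb R$, $K=1$, $\kappa_1(t)=t$, $G(x)=x^2/2$, $F^*=0$, and $u^0=(1,0)$. Use full dual updates with

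$$\mathring\pi_j=\tfrac1{16},\quad p=\bar\gamma_j=\tfrac12,\quad\tilde\gamma_j=\phi_{j,0}=1,\quad\theta=\rho_j=0,\quad\delta=0.99,\quad\psi_\ell=19.2^2.$$

Then (C-$\phi$det$'$) of [1] holds, $\eta_0=0.12$, and $\phi_{j,1}=1.12$. The iterate $x^1$ equals $1/2.92$ with probability $1/16$, and equals $1$ otherwise. Hence $\delta\phi_{j,1}(\mathbb E|x^1|)^2>1.01$, whereas $\|e^0\|^2_{M_0}=1$. The discrepancy comes from a case of [1, (3.19)] that is treated as trivial, but is so only when $\alpha_i\le1$. Lemma 3.2 replaces that step.

### 4.3. Random primal tests

The proof of the main result is complete. As a supplement, we treat the rule of [1, Example 3.1],

$$\phi_{j,i+1}:=\phi_{j,i}+2\tilde\gamma_ja_{j,i}+2\rho_j\chi_{j,i}/\pi_j. \tag{R-$\phi$rnd}$$

Here $\chi_{j,i}$ indicates that $j$ is not idle, and $\pi_j:=\mathbb E[\chi_{j,i}\mid\mathcal O_{i-1}]$. The rate of the iterates under this rule is left open in [1, Remark 4.2].

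**Proposition 4.2.** *In Theorem 4.1(i), replace* (R-$\phi$) *by* (R-$\phi$rnd), *and $\bar\gamma_j$ by $\tilde\gamma_j$. Suppose, as in* [1], *that $a^\perp_{j,i}\le\epsilon\eta_{i+1}$ for some $\epsilon<1$. Then* (4.2) *holds with $C_0=\mathbb E\|e^0\|^2_{M_0}$, and with $(\mathbb E\|e_j^N\|)^2$ in place of $\mathbb E[\|e_j^N\|^2]$.*

*Proof.* Lemma 4.1 is unaffected, and the new rule gives $D^x_{j,N}\le2C_xN\rho_j$ directly. Thus (4.4) holds with the stated $C_0$. The bound on $R_N$ follows from (4.1) and Jensen's inequality, since $\mathbb E[\phi_{j^*,N}]=\phi_{j^*,0}+2\rho_{j^*}N$.

Whenever $j$ leads, $\phi_{j,i}$ gains at least $2\tilde\gamma_j(1-\epsilon)\eta_i+2\rho_j$. For fixed $j$, the events that $j$ leads are independent across iterations, because their conditional probability is constant.

Let $\underline\pi:=\min_j\mathring\pi_j$ and $N':=\lfloor N/2\rfloor$. Hoeffding's inequality [12] states that a sum of $N'$ independent $[0,1]$-valued variables falls $N't$ or more below its mean with probability at most $e^{-2N't^2}$. So, outside an event of probability at most $2m\exp(-\underline\pi^2N'/2)$, every primal block leads at least $\underline\pi N'/2$ times in each of the ranges $0\le i<N'$ and $N'\le i<2N'$.

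Write $\gtrsim$ for an inequality up to a positive constant. Outside the exceptional event, the first range gives $\underline\phi_{N'}\gtrsim N$. By (4.1), $\eta_i\gtrsim N^p$ for all $i\ge N'$. The second range then gives $\phi_{j,N}\gtrsim\tilde\gamma_jN^{p+1}$.

On the exceptional event we still have $\phi_{j,N}\ge\phi_{j,0}$ and $\eta_i\gtrsim1$. Consequently, for $N\ge2$,

$$1/\mathbb E[\phi_{j,N}^{-1}]\gtrsim\tilde\gamma_jN^{p+1}\qquad\text{and}\qquad\zeta_N\gtrsim N^{p+1}.$$

The claim follows from (3.4) and (4.4). □

## Conclusions

Once the preconditioner is written as $Z_i+[J,\mathring A_i]$, the doubly stochastic method satisfies a single telescoping inequality, which controls the iterates and both ergodic gaps. The rates then follow from Lemma 3.2 and the comparison of $\eta_i^{1/p}$ with $\min_j\phi_{j,i}$. We have kept the boundedness assumptions (C-x) and (C-y) of [1] for the mixed rates, and leave open whether they can be removed.
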